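# A CHARACTERIZATION OF SMOOTH CONE REDUCIBILITY

Claude

*Autonomous unpublished manuscript*

□ *We prove that a closed convex subset of a Banach space is a $C^\infty$-manifold with corners around a point if, and only if, it has a smooth tangent vector field that vanishes at that point and has the identity as its derivative there. In finite smoothness, this linear test is exact up to one derivative. For semialgebraic sets, the $C^\infty$ property is decidable and follows from a computable finite order of smoothness. It holds for a convex spectral set exactly when it holds for the set of eigenvalues, and it holds at all points of the derivative cones of symmetric cones. The vector field also gives the curvature term in second-order optimality conditions.*

**Keywords** Cone reducibility; Derivative cone; Manifold with corners; Optimality condition; Semialgebraic set; Spectral set.

**Mathematics Subject Classification** 90C46; 90C22; 49J52; 14P20.

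## 1. INTRODUCTION

Around each of its points, the cone of positive semidefinite matrices can be straightened by a diffeomorphism into a convex cone with vertex at that point. Bonnans and Shapiro [5] call such sets cone reducible. Penot [21] gave the property a geometric form, that of a manifold with corners, and used it to explain why the optimality conditions of semidefinite programming are so simple. The two notions agree in finite dimension. They are a standing hypothesis for second-order conditions without gap [5], for stability theorems [12] and for constraint qualifications [1].

The hypothesis asserts the existence of a nonlinear change of variables, and it is usually verified by exhibiting one, such as the Schur complement. To our knowledge, no general criterion for it has been available. Our first aim is to provide one. We show that a closed convex set $C$ is a $C^\infty$-manifold with corners around $c$ exactly when the *linear* system

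$$\xi(c)=0,\qquad \xi'(c)=I,\qquad \langle y,\xi(x)\rangle=0\quad\text{for } x\in C \text{ near } c,\ y\in N(C,x)$$

has a smooth solution $\xi$. In finite smoothness, a $C^k$ solution gives a $C^k$ chart, and a $C^k$ chart gives a $C^{k-1}$ solution ($k\ge2$). This loss cannot be avoided.

Our second aim is to settle three questions with this criterion.

- For semialgebraic convex sets, $C^\infty$ reducibility is decidable. It follows from $C^k$ reducibility for a computable $k$, and the chart can then be taken analytic and semialgebraic.
- A convex spectral set is $C^\infty$ reducible if, and only if, its set of eigenvalues is. Such transfer principles are known for convexity [18] and for partial smoothness [11]. Cui, Ding and Zhao [9] lifted reducibility under additional hypotheses, which cover the polyhedral case.
- The derivative cones [22] of the orthant, of the semidefinite cone and of every symmetric cone are $C^\infty$ reducible at all their points. Their spectrahedral representations (see [17]) do not suffice for this, since reducibility is not inherited by arbitrary linear sections.

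Our third aim is to read the curvature term of second-order conditions off the field $\xi$. Here the loss of a derivative is harmless, because the hypothesis we need follows from $C^2$ reducibility.

Several tools come from other fields. The linearization of contractions goes back to Koenigs and Sternberg [26]. Its use to obtain normal forms from "Euler-like" vector fields is due to Bursztyn, Lima and Meinrenken [7, 20]. Our algebraic criterion is modeled on Saito's theorem on quasihomogeneous singularities [23].

Section 2 contains the characterization. Sections 3, 4 and 5 treat semialgebraic sets, spectral sets and derivative cones. Optimality conditions are derived in section 6.

## 2. A CHARACTERIZATION OF MANIFOLDS WITH CORNERS

Throughout, $C$ is a closed convex subset of a real Banach space $Z$ and $c\in C$. The tangent and normal cones to $C$ at $x$ are denoted by $T(C,x)$ and $N(C,x)$.

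**Definition 1** (see [21, Definition 3]). The set $C$ is a *$C^k$-manifold with corners around $c$* if there are a closed convex cone $Q$ in a Banach space and a $C^k$-diffeomorphism $\varphi$ from a neighborhood of $c$ onto a neighborhood of $0$ such that $\varphi(c)=0$ and $x\in C\Leftrightarrow\varphi(x)\in Q$.

Composing with $\varphi'(c)^{-1}$, we always arrange that $\varphi'(c)=I$. Then $Q=T(C,c)$.

**Definition 2.** A map $\xi:U\to Z$ on an open set $U$ is *tangent to $C$* if $\langle y,\xi(x)\rangle=0$ for all $x\in C\cap U$ and $y\in N(C,x)$. It is an *Euler field of $C$ at $c$* if moreover $c\in U$, $\xi(c)=0$ and $\xi'(c)=I$.

By polarity, tangency means that $\pm\xi(x)\in T(C,x)$. We use the invariance theorem of Nagumo and Brezis [6] in the following form: a locally Lipschitz field is tangent to $C$ if, and only if, each of its trajectories that meets $C$ is contained in $C$.

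**Theorem 3.** *For $2\le k\le\infty$, consider the following assertions.*

*(a$_k$) $C$ is a $C^k$-manifold with corners around $c$.*

*(b$_k$) There are $\lambda\in(0,1)$ and a $C^k$ map $h$ with $h(c)=c$ and $h'(c)=\lambda I$ such that $h(x)\in C\Leftrightarrow x\in C$ for $x$ near $c$.*

*(c$_k$) $C$ has an Euler field of class $C^k$ at $c$.*

*Then (c$_k$) $\Rightarrow$ (b$_k$) $\Leftrightarrow$ (a$_k$) $\Rightarrow$ (c$_{k-1}$). In particular, the three assertions are equivalent for $k=\infty$. Given a field $\xi$ as in (c$_k$), the chart can be chosen so that*

$$\varphi'(x)\xi(x)=\varphi(x),\qquad \varphi''(c)=-\xi''(c).\tag{1}$$

*Proof.* Take $c=0$. If (a$_k$) holds, then $h:=\varphi^{-1}\circ(\varphi/2)$ satisfies (b$_k$). Moreover $\xi(x):=\varphi'(x)^{-1}\varphi(x)$ is a $C^{k-1}$ Euler field, its trajectories being the curves $t\mapsto\varphi^{-1}(e^t\varphi(x))$. If (c$_k$) holds, the flow of $\xi$ at time $-1$ satisfies (b$_k$) with $\lambda=e^{-1}$.

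Suppose (b$_k$) holds, first with $k$ finite. Let $\mathcal B$ be the Banach space of $C^k$ maps $u$ from the open unit ball into $Z$ with $u(0)=0$, $u'(0)=0$ and

$$\|u\|:=\max_{2\le j\le k}\ \sup_x\|u^{(j)}(x)\|<\infty .$$

After a dilation of the variable, $r:=h-\lambda I$ belongs to $\mathcal B$ and its norm $\varepsilon$ is as small as we wish. In particular, $h$ contracts the ball into itself. For $j\ge2$, the derivative $(u\circ h)^{(j)}$ is the sum of $u^{(j)}(h)(h',\dots,h')$ and of terms containing a derivative of $r$ of order at least two. Hence

$$\|u\circ h\|\le\big((\lambda+\varepsilon)^2+K\varepsilon\big)\|u\|,$$

where $K$ depends only on $k$. For small $\varepsilon$, the map $u\mapsto\lambda^{-1}(r+u\circ h)$ is therefore a contraction of $\mathcal B$. If $u$ is its fixed point, then $\varphi:=I+u$ satisfies $\varphi\circ h=\lambda\varphi$, and so

$$\varphi(x)=\lim_n\lambda^{-n}h^n(x).\tag{2}$$

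This limit does not depend on $k$. When $k=\infty$, it is thus of class $C^j$ near $0$ for each $j$. The relation $\varphi=\lambda^{-n}\varphi\circ h^n$ then shows that it is $C^\infty$ on a fixed ball.

Let $B$ be a small open ball centered at $0$ and let $D:=\{v\in B:\varphi^{-1}(v)\in C\}$. This set is closed in $B$, and $v\in D\Leftrightarrow\lambda v\in D$ for $v\in B$. By (2), $D\subset T(C,0)$. Conversely, let $v\in B\cap\mathbb R_+C$. For large $n$ we have $\lambda^nv\in C$, hence $\lambda^{-n}\varphi(\lambda^nv)\in D$. These points converge to $v$, so $v\in D$. Taking closures gives $D=B\cap T(C,0)$, which is (a$_k$).

Finally, suppose $h$ comes from the flow $(\Phi_t)$ of $\xi$. Since $\Phi_t$ commutes with $h$ and $\Phi_t'(0)=e^tI$, relation (2) gives $\varphi\circ\Phi_t=e^t\varphi$. Differentiating in $t$ gives the first identity in (1). Its quadratic terms give the second. □

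**Remark.** Assertion (a$_2$) does not imply (c$_2$). Take for $C$ the epigraph of a convex $C^2$ function on $\mathbb R$ that is of class $C^3$ on no interval. A $C^2$ Euler field at a boundary point would have nonconstant trajectories of class $C^3$ inside the graph, which is impossible.

**Example.** Let $\mathcal S_+$ be the cone of positive semidefinite operators on a Hilbert space, with the operator norm. Suppose $M_0\in\mathcal S_+$ has a closed range. Let $R$ be the projector onto this range and $M_0^\dagger$ the pseudoinverse of $M_0$. Then

$$\xi(M_0+H):=H+HM_0^\dagger H$$

is an Euler field. Indeed, $\xi(M)=A^*M+MA$ with $A:=\frac12M_0^\dagger M-R+\frac12I$, and $(I+tA)^*M(I+tA)\in\mathcal S_+$ for all $t\in\mathbb R$ and $M\in\mathcal S_+$.

This recovers [21, Proposition 4]. The closed range, which is used in the proof given there, is also necessary. Suppose the spectrum of $M_0$ contains numbers $\lambda_n\to0_+$. Then $V_n:=-2\min(M_0,\lambda_n)$ lies in $T(\mathcal S_+,M_0)$, whereas $d(M_0+V_n,\mathcal S_+)\ge\lambda_n=\|V_n\|/2$. A $C^1$ chart would make this distance $o(\|V_n\|)$.

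Since the conditions in Definition 2 are linear, Euler fields can be averaged, projected and studied by commutative algebra. The next sections exploit this.

## 3. SEMIALGEBRAIC SETS

In order to obtain uniform bounds, we work over an arbitrary real closed field $\mathbf R$. We refer to [3] for semialgebraic geometry over such fields. A *Nash* map is a semialgebraic $C^\infty$ map; over $\mathbb R$ it is analytic. Let $\mathcal N$ be the ring of Nash germs at $0\in\mathbf R^n$. It is a factorial subring of $\mathcal F:=\mathbf R[[x]]$. The maximal ideal of $\mathcal F$ is denoted by $\mathfrak m$. We use two classical results.

- *Artin's theorem* ([2], [3, Chapter 8]). If a system of Nash equations $\Theta(x,z)=0$ has a formal solution $z(x)$ with $z(0)=0$, it has a Nash solution that agrees with $z(x)$ to any prescribed order. Consequently, irreducible elements of $\mathcal N$ remain irreducible in $\mathcal F$, and nonassociate ones remain nonassociate.
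- *Chevalley's lemma* [8]. If ideals $\mathfrak a_k$ of $\mathcal F$ decrease and have intersection $\mathfrak a$, then for each $j$ one has $\mathfrak a_k\subset\mathfrak a+\mathfrak m^j$ for large $k$.

For a semialgebraic set $S$, let $\mathfrak a_k(S)$ be the set of series whose part of degree less than $k$ is $O(\|x\|^k)$ as $x\to0$ in $S$. These ideals decrease with $k$. A series belonging to all of them is called *flat on $S$*.

Let $C\subset\mathbf R^n$, $n\ge2$, be closed, convex and semialgebraic, with nonempty interior. Suppose $0$ belongs to its boundary $S$. The set $S$ has dimension $n-1$ at each of its points. Take a nonzero polynomial vanishing on $S$ and factor it in $\mathcal N$. Let $P$ be the product, without repetition, of those irreducible factors $p$ for which $S\cap\{p=0\}$ has dimension $n-1$ at $0$. Near $0$, the other factors vanish on nowhere dense subsets of $S$, so $P$ vanishes on $S$. We call $P$ the *local equation* of the boundary and denote its order at $0$ by $\mu$.

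The next lemma is a variant of a theorem of Malgrange [19, Chapter VI].

**Lemma 4.** *The series that are flat on $S$ are the multiples of $P$.*

*Proof.* Multiples of $P$ are flat on $S$. Let $F$ be flat on $S$ and suppose that an irreducible factor $p$ of $P$ does not divide $F$. Choose linear coordinates $x=(x',x_n)$ such that the initial form of $p$ does not vanish at $(0,1)$. By Weierstrass division, the domain $\mathcal F/(p)$ is finite over $\mathbf R[[x']]$. The constant term of an integral equation of least degree for $F$ is a nonzero series $F_0\in\mathbf R[[x']]$ that lies in the ideal $(p,F)$. Thus $F_0$ is flat on $S_p:=S\cap\{p=0\}$.

On a small ball $B$, the zeros of $p$ satisfy $|x_n|\le K\|x'\|$, and each vertical line contains finitely many of them. Hence the interior $\Omega$ of the projection of $S_p\cap B$ to $\mathbf R^{n-1}$ has $0$ in its closure, and $F_0$ is flat on $\Omega$.

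By curve selection, there is a Nash arc $\gamma$ with $\gamma(0)=0$ and $\gamma(t)\in\Omega$ for small $t>0$. For some $N\ge1$, the distance from $\gamma(t)$ to the complement of $\Omega$ is at least $t^{N-1}$ for small $t>0$. Thus, for each $z\in\mathbf R^{n-1}$, the arc $\gamma(t)+t^Nz$ lies in $\Omega$ for small $t>0$. Flatness gives

$$0=F_0(\gamma(t)+t^Nz)=\sum_\alpha\frac{t^{N|\alpha|}z^\alpha}{\alpha!}\,(\partial^\alpha F_0)(\gamma(t))\quad\text{in }\mathbf R[[t]].$$

The coefficient of each power of $t$ is a polynomial in $z$, so $(\partial^\alpha F_0)\circ\gamma=0$ for all $\alpha$. Setting $t=0$ gives $F_0=0$, a contradiction. □

For $c\in C$ and $k\ge2$, consider the following approximate form of Definition 2.

**(A$_k$)** There are a polynomial map $\xi$ of degree at most $k$, with $\xi(c)=0$ and $\xi'(c)=I$, and a constant $K$ such that $|\langle y,\xi(x)\rangle|\le K\|x-c\|^k\|y\|$ for all $x\in C$ near $c$ and all $y\in N(C,x)$.

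We write $\xi P:=\sum_i\xi_i\partial_iP$ and $E:=\sum_ix_i\partial_i$. Let $J(P)$ be the ideal of $\mathcal F$ generated by the partial derivatives of $P$.

**Proposition 5.** *Let $C$ and $P$ be as above. If (A$_k$) holds at $0$ for all $k$, then*

$$EP-\mu P\in\mathfrak m^2J(P).\tag{3}$$

*If (3) holds, there is a Nash map $\chi$ with $\chi(0)=0$ and $\chi'(0)=I$ such that $\chi(v)\in C\Leftrightarrow v\in T(C,0)$ for $v$ near $0$.*

*Proof.* Let $\xi_k$ be given by (A$_k$). The points around which $S$ is a smooth hypersurface are dense in $S$. At such a point $x$, the gradient of $P$ is a multiple of a unit vector of $N(C,x)$. Therefore $\xi_kP\in\mathfrak a_k(S)$.

Fix $j>\mu$. By Lemma 4 and Chevalley's lemma, for large $k$ there is $b\in\mathcal F$ with $\xi_kP-bP\in\mathfrak m^j$. The terms of degree $\mu$ give $b(0)=\mu$. The formal field $\eta:=(\mu/b)\xi_k$ differs from $E$ by a field with components in $\mathfrak m^2$, and $\eta P-\mu P\in\mathfrak m^j$. Thus $EP-\mu P\in\mathfrak m^2J(P)+\mathfrak m^j$ for all $j$. Krull's intersection theorem gives (3).

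Now assume (3). It provides a formal field $\eta(x)=x+\cdots$ with $\eta P=\mu P$. The equation $\varphi'\eta=\varphi$ has a formal solution $\varphi=x+\varphi_2+\varphi_3+\cdots$, since its part of degree $j$ expresses $(j-1)\varphi_j$ through earlier terms. For $\chi:=\varphi^{-1}$ we get $E(P\circ\chi)=\mu\,P\circ\chi$. So $P\circ\chi$ is homogeneous of degree $\mu$, that is,

$$P\circ\chi=P_0,$$

where $P_0$ is the initial form of $P$. By Artin's theorem, this equation has a Nash solution $\chi$ with $\chi(0)=0$ and $\chi'(0)=I$.

Let $D:=B\cap\chi^{-1}(C)$, where $B$ is a small open ball centered at $0$. The boundary of $D$ in $B$ lies in the cone $\{P_0=0\}$. If $v\in D$ and $P_0(v)\ne0$, the segment $B\cap\{tv:t>0\}$ misses this boundary, so it lies in $D$. Such points $v$ are dense in $D$, because $C$ is the closure of its interior. Hence $D$ is the trace on $B$ of a closed cone. This cone is the tangent cone to $D$ at $0$, which equals $T(C,0)$. □

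In the next statement, real coefficients may be counted among the parameters $t$. One may thus take the family of all closed convex sets described by a given number of polynomials of given degrees.

**Theorem 6.** *Let $(C_t)$ be a semialgebraic family of closed convex subsets of $\mathbb R^n$, given by a formula with rational coefficients. One can compute from this formula an integer $k$ such that, for every $t$ and every $c\in C:=C_t$, the following assertions are equivalent:*

*(a) $C$ is a $C^\infty$-manifold with corners around $c$;*

*(b) $C$ is a $C^{k+1}$-manifold with corners around $c$;*

*(c) condition (A$_k$) holds at $c$;*

*(d) $C$ is a manifold with corners around $c$ with a Nash chart.*

*The pairs $(t,c)$ satisfying them form a semialgebraic set, a description of which can be computed. In particular, (a) is decidable for real algebraic data. When $n\ge2$, $C$ has nonempty interior and $c=0$ is a boundary point, the assertions are also equivalent to (3).*

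*Proof.* For any $k$, (d) $\Rightarrow$ (a) $\Rightarrow$ (b) is clear. For (b) $\Rightarrow$ (c), take the Taylor polynomial of the $C^k$ field given by Theorem 3.

By the Artin–Mazur description of Nash maps [3, Section 8.4], every Nash germ $\chi:(\mathbf R^n,0)\to(\mathbf R^n,0)$ consists of the first $n$ components of the implicit solution $z(v)$ of a system $\Theta(v,z)=0$. Here $\Theta:\mathbf R^n\times\mathbf R^N\to\mathbf R^N$ is polynomial, $\Theta(0,0)=0$ and $\partial_z\Theta(0,0)$ is invertible. Let (N$_j$) be the assertion that there is such a $\Theta$, with $N\le j$ and degree at most $j$, for which $\chi'(0)=I$ and

$$c+\chi(v)\in C\Leftrightarrow v\in T(C,c)\quad\text{for }v\text{ near }0.$$

Both (A$_k$) and (N$_j$) are first-order formulas in $(t,c)$. The former become stronger as $k$ grows, and the latter become weaker as $j$ grows.

We claim that, over every real closed field, if all (A$_k$) hold then some (N$_j$) holds. Translate $c$ to $0$ and let $L$ be the linear span of $C$. Projecting the fields orthogonally onto $L$ preserves (A$_k$), and a chart in $L$ extends by the identity of $L^\perp$. So we may suppose that $C$ has nonempty interior. If $0$ is an interior point or the dimension is at most one, $C$ agrees with its tangent cone near $0$. Otherwise Proposition 5 applies, and the claim follows.

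By the compactness theorem of first-order logic, there are $k$ and $j$ such that

$$\text{for all } t \text{ and all } c\in C_t,\quad (\mathrm A_k)\Rightarrow(\mathrm N_j)$$

holds in every real closed field. For this $k$, (c) implies (d). Such a pair $(k,j)$ is found by applying Tarski's decision procedure to all pairs in turn. Quantifier elimination in (A$_k$) then gives the required description. The last assertion follows from Proposition 5, since (a) implies all the conditions (A$_k$). □

**Remark.** The integer $k$ must depend on the family. For $j\ge1$, the epigraph of $s\mapsto s^2+|s|^{2j+1}$ is a manifold with corners of class $C^{2j}$ around $0$, but not of class $C^{2j+1}$. In particular, the theorem does not decide $C^2$ reducibility.

## 4. SPECTRAL SETS

We adopt the setting of [18]. Let $\mathfrak k\oplus Z$ be a Cartan decomposition of a real reductive Lie algebra. Let $G$ be the compact connected group generated by $\mathfrak k$, acting orthogonally on $Z$. Let $\Sigma$ be a maximal abelian subspace of $Z$ and $W$ its finite Weyl group.

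The basic example is that of symmetric matrices under conjugation, with $\Sigma$ the diagonal matrices and $W$ the permutations. The setting also covers Hermitian matrices, singular values of rectangular matrices, and Euclidean Jordan algebras with $\Sigma$ the span of a Jordan frame [13]. Spectral functions are included through their epigraphs. We use the following standard facts [15, 16].

(i) Every orbit meets $\Sigma$. For $y\in\Sigma$ one has $(\mathfrak ky)^\perp=G_y\Sigma$, where $G_y$ is the stabilizer of $y$.

(ii) The space $\Sigma^\perp$ has a basis $(u_i)$ for which there are $\Omega_i\in\mathfrak k$ and nonzero linear forms $\alpha_i$ on $\Sigma$ with $\Omega_ix=\alpha_i(x)u_i$ for all $x\in\Sigma$.

(iii) Every $W$-equivariant polynomial map $\Sigma\to\Sigma$ extends to a $G$-equivariant polynomial map $Z\to Z$. Indeed, by Solomon's theorem [25] it is a combination of gradients of invariants with invariant coefficients, and invariants extend by Chevalley's restriction theorem.

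For $y\in\Sigma$, a maximizer of $\langle y,\cdot\rangle$ on an orbit lies in $(\mathfrak ky)^\perp$. So (i) gives

$$\max_{x\in Gz}\langle y,x\rangle=\max_{x\in Gz\cap\Sigma}\langle y,x\rangle\qquad(y\in\Sigma,\ z\in Z).\tag{4}$$

The next lemma follows the pattern of known results for invariant functions [10, 24].

**Lemma 7.** *For $1\le k\le\infty$, every $W$-equivariant $C^k$ map $\xi:\Sigma\to\Sigma$ has a unique $G$-equivariant extension $\widehat\xi:Z\to Z$, and $\widehat\xi$ is of class $C^k$.*

*Proof.* Uniqueness follows from (i), so we may suppose $k$ finite. Let $B$ be a ball centered at $0$, and let $F$ be a smooth equivariant map from $Z$ into a finite dimensional orthogonal representation of $G$. Differentiating the equivariance relation and using (ii), we get

$$\alpha_i(x)\,F'(x)u_i=\Omega_iF(x)\qquad(x\in\Sigma).$$

By the integral form of Taylor's formula, dividing by $\alpha_i$ a function that vanishes on $\ker\alpha_i$ costs one derivative. Hence

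$$\|F'|_\Sigma\|_{C^{j-1}(B\cap\Sigma)}\le K\,\|F|_\Sigma\|_{C^j(B\cap\Sigma)},$$

with $K$ independent of $F$. The derivatives of $F$ are again equivariant, and their norms are constant on orbits. By induction,

$$\|F\|_{C^k(B)}\le K'\,\|F|_\Sigma\|_{C^k(B\cap\Sigma)}.$$

Approximate $\xi$ in $C^k(B\cap\Sigma)$ by polynomial maps, average them over $W$ and extend them by (iii). The estimate shows that the extensions converge in $C^k(B)$. Their limit is the required extension on $B$. □

**Theorem 8.** *Let $C\subset Z$ be closed, convex and $G$-invariant, let $D:=C\cap\Sigma$ and let $c\in D$. For $1\le k\le\infty$, $C$ has a $C^k$ Euler field at $c$ if, and only if, $D$ has one in $\Sigma$.*

*Consequently, $C$ is a $C^\infty$-manifold with corners around $c$ if, and only if, $D$ is. For finite $k\ge2$, if one of the two sets is a $C^{k+1}$-manifold with corners around $c$, the other is a $C^k$-manifold with corners around $c$.*

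*Proof.* By (4), the normal cone to $D$ in $\Sigma$ at $x\in D$ is $N(C,x)\cap\Sigma$. So if $\xi$ is an Euler field of $C$, the orthogonal projection of $\xi|_\Sigma$ onto $\Sigma$ is an Euler field of $D$.

Conversely, let $\xi_1$ be an Euler field of $D$ at $c$. Multiply it by a smooth cutoff function that equals $1$ near $c$ and whose small support contains no other point of $Wc$. Then

$$\xi_0(x):=\frac1{|W_c|}\sum_{w\in W}w^{-1}\xi_1(wx)\tag{5}$$

is a $W$-equivariant Euler field of $D$ at $c$, defined on all of $\Sigma$. Let $\widehat\xi_0$ be its extension.

Given $x\in D$ and $y\in N(C,x)$, we have $y\perp\mathfrak kx$, because the orbit of $x$ lies in $C$. By (i), $y=gy'$ with $g\in G_x$ and $y'\in N(C,x)\cap\Sigma$. Thus

$$\langle y,\widehat\xi_0(x)\rangle=\langle y',\xi_0(x)\rangle=0.$$

By equivariance, $\widehat\xi_0$ is tangent to $C$ everywhere.

The field $\widehat\xi_0$ vanishes on $Gc$, so its derivative at $c$ vanishes on $\mathfrak kc$. This derivative is the identity on $\Sigma$ and commutes with $G_c$. By (i), it is the identity on $(\mathfrak kc)^\perp$. Choose a linear map $\Omega:Z\to\mathfrak k$ such that $\Omega(v)c$ is the orthogonal projection of $v$ onto $\mathfrak kc$, and set

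$$\xi(z):=\widehat\xi_0(z)+\Omega(z-c)z.\tag{6}$$

The last term is tangent to the orbits, hence to $C$. Moreover $\xi(c)=0$ and $\xi'(c)=I$, so $\xi$ is an Euler field of $C$. The remaining assertions follow from Theorem 3. □

## 5. DERIVATIVE CONES

Let $e_d$ be the elementary symmetric polynomial of degree $d$ on $\mathbb R^n$, $1\le d\le n$. The component of $\{e_d\ne0\}$ containing $(1,\dots,1)$ is an open convex cone [14]. Its closure is denoted by $\Gamma_d$.

In a Euclidean Jordan algebra of rank $n$, let $K_d$ be the set of elements whose vector of eigenvalues lies in $\Gamma_d$. It is the hyperbolicity cone of the derivative of order $n-d$ of the determinant in the direction of the unit, so it is closed and convex [14, 22]. The cone $K_n$ is the symmetric cone of the algebra, and the others are its *derivative cones*.

**Theorem 9.** *The cones $\Gamma_d$ and $K_d$ are $C^\infty$-manifolds with corners around each of their points, with Nash charts.*

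*Proof.* By Theorems 3, 6 and 8, it suffices to find a smooth Euler field of $\Gamma_d$ at each boundary point $c$. Write $p:=e_d$. It is enough to find an analytic field $\xi$ and an analytic function $b_0$ with

$$\xi(c)=0,\qquad\xi'(c)=I,\qquad\xi p=b_0p.\tag{7}$$

Indeed, a trajectory of such a field that starts in the interior of $\Gamma_d$ never meets $\{p=0\}$. So the flow preserves the interior, and hence $\Gamma_d$.

If $\nabla p(c)\neq0$, take local coordinates centered at $c$, one of which is $p$. The radial field of these coordinates satisfies (7).

If $\nabla p(c)=0$, summing the partial derivatives gives $e_{d-1}(c)=0$. Since also $e_d(c)=0$, the derivative of order $n-d$ of $q(s):=\prod_i(s+c_i)$ has a multiple root at $0$. As $q$ has only real roots, Rolle's theorem shows that $0$ is a root of $q$ of multiplicity at least $n-d+2$. It therefore remains to treat points $c$ with $r<d$ nonzero coordinates.

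Write $x=(y,z)\in\mathbb R^r\times\mathbb R^m$ and $c=(\bar y,0)$, and set $\ell:=d-r$. Then

$$p=\sum_{j=\ell}^ma_j(y)e_j(z),\qquad a_j:=e_{d-j},\qquad a_\ell(\bar y)\ne0,$$

where elementary symmetric polynomials with an index out of range are zero. Introduce the fields $\delta_s:=\sum_iz_i^{s+1}\partial_{z_i}$ and the power sums $\pi_s:=\sum_iz_i^s$. We have $\delta_0e_j=je_j$. Multiplying the identity $e_j=z_i\partial_{z_i}e_j+\partial_{z_i}e_{j+1}$ by $z_i^s$ and summing over $i$ gives $\pi_se_j=\delta_se_j+\delta_{s-1}e_{j+1}$. Hence, for $s\ge1$,

$$\delta_se_j=\sum_{i=0}^{s-1}(-1)^i\pi_{s-i}\,e_{j+i}+(-1)^s(j+s)\,e_{j+s}.$$

This formula yields a square polynomial matrix $B(y,z)$ with

$$(p,\delta_1p,\dots,\delta_{m-\ell}\,p)^{\mathsf T}=B(y,z)\,(e_\ell(z),\dots,e_m(z))^{\mathsf T}.$$

The power sums vanish at $c$. So $B(c)$ is upper triangular, with diagonal entries $a_\ell(\bar y)$ and $(-1)^s(\ell+s)a_\ell(\bar y)$ for $1\le s\le m-\ell$. Thus $B$ is invertible near $c$.

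For the radial field $E_c(x):=x-c$ we have

$$E_cp=\sum_{j=\ell}^m\big(ja_j+(y-\bar y)\cdot\nabla a_j\big)e_j(z).$$

Multiplying the row of these coefficients by $B^{-1}$, we obtain analytic functions $b_s$ with $E_cp=b_0p+\sum_{s\ge1}b_s\delta_sp$. The fields $\delta_s$ with $s\ge1$ vanish to second order at $c$. Therefore

$$\xi:=E_c-\sum_{s=1}^{m-\ell}b_s\delta_s\tag{8}$$

satisfies (7). □

The construction also gives the curvature of these cones. The second-order tangent set $T^2(C,c,v)$ consists of the limits of sequences $(w_i)$ such that $c+t_iv+\frac12t_i^2w_i\in C$ for some $t_i\to0_+$. We compute it for real symmetric matrices. By the preceding proof, near a boundary point of rank at least $d$ the cone $K_d$ is defined by one smooth inequality with nonzero gradient. The other points are covered by the following statement.

**Proposition 10.** *Let $d<n$ and let $M_0\in K_d$ be a symmetric $n\times n$ matrix of rank $r<d$. Let $\Pi$ be the projector onto $\ker M_0$, and let $K'$ be the cone $K_{d-r}$ of symmetric operators on $\ker M_0$. Then $Q:=T(K_d,M_0)=\{V:\Pi V\Pi\in K'\}$. For $V\in Q$ one has $T^2(K_d,M_0,V)=w(V)+T(Q,V)$, where*

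$$w(V):=2VM_0^\dagger V+\frac{2\operatorname{tr}M_0^\dagger}{d-r+1}\,(\Pi V\Pi)^2.\tag{9}$$

*Proof.* We keep the preceding notation, $c$ being the vector of eigenvalues of $M_0$. The first two columns of the triangular system give $b_0(c)=\ell$ and $b_1(c)=-\kappa$, where

$$\kappa:=\frac{a_{\ell+1}(\bar y)}{(\ell+1)a_\ell(\bar y)}=\frac{\operatorname{tr}M_0^\dagger}{\ell+1}.$$

Let $\varphi$ be the chart associated with the field (8). By (1), its last $m$ components are $z_i-\kappa z_i^2+O(\|x-c\|^3)$. Integrating (7) along rays, we get

$$p(\varphi^{-1}(v))=a_\ell(\bar y)\,e_\ell(v_z)\,\exp\int_0^1\frac{b_0(\varphi^{-1}(tv))-\ell}{t}\,dt,$$

where $v_z$ denotes the last $m$ components of $v$. So the interior of $T(\Gamma_d,c)$ is the component of $\{e_\ell(v_z)\ne0\}$ containing $(1,\dots,1)$. That is, $T(\Gamma_d,c)=\mathbb R^r\times\Gamma_\ell$.

Let $H$ be small. For $s=O(\|H\|)$, the Schur complement of $M_0+H-sI$ on $\ker M_0$ is $\Pi(H-HM_0^\dagger H-sI)\Pi+O(\|H\|^3)$. By the inertia formula, the $m$ small eigenvalues of $M_0+H$ agree up to $O(\|H\|^3)$ with those of $\Pi(H-HM_0^\dagger H)\Pi$ on $\ker M_0$. Applying $\varphi$, we obtain a symmetric operator on $\ker M_0$,

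$$\Psi(H)=\Pi\big(H-\tfrac12w(H)\big)\Pi+O(\|H\|^3),$$

such that $M_0+H\in K_d\Leftrightarrow\Psi(H)\in K'$. The identity is interior to $K'$, so this gives the formula for $Q$.

For $H=tV+\frac12t^2U+o(t^2)$ we have

$$t^{-1}\Psi(H)=\Pi V\Pi+\tfrac t2\,\Pi(U-w(V))\Pi+o(t).$$

Thus $U\in T^2(K_d,M_0,V)$ implies $\Pi(U-w(V))\Pi\in T(K',\Pi V\Pi)$, which means $U-w(V)\in T(Q,V)$. Conversely, if this inclusion holds, the same expansion shows that $U+\varepsilon I\in T^2(K_d,M_0,V)$ for all $\varepsilon>0$. Since this set is closed, it contains $U$. □

The first term of (9) is the familiar one of semidefinite programming [5, 21]. The second is specific to derivative cones.

## 6. OPTIMALITY CONDITIONS

For optimality conditions, much less than a $C^2$ field is needed. We use the following hypothesis, in which $Z$ is again a Banach space.

**(H)** There are a Lipschitz field $\xi$ tangent to $C$ near $c$ and a continuous quadratic map $w:Z\to Z$ such that $\xi(c+v)=v+\frac12w(v)+o(\|v\|^2)$.

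**Lemma 11.** *Hypothesis (H) holds if $C$ is a $C^2$-manifold with corners around $c$. In the setting of Theorem 8, it also holds for $C$ if $D$ is a $C^2$-manifold with corners around $c$.*

*Proof.* For a $C^2$ chart $\varphi$, the $C^1$ field $\varphi'(\cdot)^{-1}\varphi(\cdot)$ has the required expansion, with $w(v)=-\varphi''(c)vv$.

For the second assertion, split the field thus obtained for $D$ into its polynomial part of degree two and a remainder. Apply the cutoff and (5) to both parts. We get $\xi_0=\sigma+\rho$, where $\sigma$ and $\rho$ are equivariant, $\sigma$ is smooth, $\rho$ is $C^1$ and $\rho(x)=o(\|x-c\|^2)$. By (4), each orbit $Gz$ contains a point $x\in\Sigma$ with $\|x-c\|\le\|z-c\|$. Hence $\widehat\rho(z)=o(\|z-c\|^2)$. By Lemma 7, the field (6) satisfies (H). □

**Proposition 12.** *Suppose (H) holds and let $v\in Q:=T(C,c)$. Then*

$$T^2(C,c,v)=w(v)+T(Q,v).$$

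*Moreover, $C$ is second-order regular at $c$ in the direction $v$. That is, $d(c+tv+\frac12t^2z,C)=o(t^2)$ for all $z\in T^2(C,c,v)$, and $d(z_i,T^2(C,c,v))\to0$ whenever $c+t_iv+\frac12t_i^2z_i\in C$, $t_i\to0_+$ and $t_iz_i\to0$.*

*Proof.* Take $c=0$. The map $\chi(x):=x+\frac12w(x)$ is a diffeomorphism near $0$. Let $C':=\chi^{-1}(C)$; its tangent cone at $0$ is $Q$. The flow of the field $\eta(x):=\chi'(x)^{-1}\xi(\chi(x))$ preserves $C'$, and

$$\|\eta(x)-x\|\le\varepsilon(\|x\|)\|x\|^2$$

for some nondecreasing function $\varepsilon$ with limit $0$ at $0$.

For a trajectory $u$ of $\eta$, the curve $m(t):=e^{-t}u(t)$ satisfies $\|m'(t)\|\le e^t\varepsilon(\|m(t)\|)\|m(t)\|^2$ for $t\le0$. Suppose $\|m(t_0)\|\le\delta$ for some $t_0\le0$, with $\delta$ small. Then $u$ exists on $(-\infty,0]$, and the length of $m$ on this interval is at most $4\delta^2\varepsilon(2\delta)$.

If $u(0)\in C'$, the limit of $m$ at $-\infty$ belongs to $Q$. Conversely, given a small $x\in Q$, convexity of $C$ provides points $x_T\in C'$ with $e^Tx_T\to x$ as $T\to\infty$. The trajectories with $u(-T)=x_T$ end at points $u(0)\in C'$. The length bound thus gives

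$$d(x,Q)=o(\|x\|^2)\ \text{ for }x\in C',\qquad d(x,C')=o(\|x\|^2)\ \text{ for }x\in Q.\tag{10}$$

As $t\to0_+$ and $tz\to0$, we have

$$\chi^{-1}\big(tv+\tfrac12t^2z\big)=tv+\tfrac12t^2(z-w(v))+o(t^2).$$

Since $Q-v\subset T(Q,v)$, the first estimate in (10) gives $d(z_i,w(v)+T(Q,v))\to0$ for sequences as in the statement. In particular, $T^2(C,0,v)\subset w(v)+T(Q,v)$. The second estimate gives $d(tv+\frac12t^2z,C)=o(t^2)$ when $z-w(v)\in\mathbb R_+(Q-v)$. By density, the same holds when $z-w(v)\in T(Q,v)$. □

Now consider the problem

$$\text{(P)}\qquad\text{minimize } f(x)\quad\text{subject to } g(x)\in C,$$

where $f:X\to\mathbb R$ and $g:X\to Z$ are of class $C^2$ and $X$ is finite dimensional. For a feasible point $a$ and $c:=g(a)$, let

$$M(a):=\{y\in N(C,c):f'(a)+y\circ g'(a)=0\}.$$

A direction $v$ is *critical* if $f'(a)v=0$ and $g'(a)v\in T(C,c)$.

**Theorem 13.** *Suppose that (H) holds at $c=g(a)$, that $M(a)\ne\emptyset$ and that Robinson's condition $g'(a)X-\mathbb R_+(C-c)=Z$ is satisfied. Then the following assertions are equivalent:*

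*(a) there is $\alpha>0$ such that $f(x)\ge f(a)+\alpha\|x-a\|^2$ for all feasible $x$ near $a$;*

*(b) for every nonzero critical direction $v$ there is $y\in M(a)$ such that*

$$f''(a)vv+\langle y,g''(a)vv\rangle>\langle y,w(g'(a)v)\rangle.\tag{11}$$

*For $C=K_d$ and $c=M_0$ as in Proposition 10, one may take for $w$ the map (9).*

*Proof.* We apply the theorem of Bonnans, Cominetti and Shapiro ([4], [5, Theorems 3.45 and 3.86]). Under Robinson's condition and second-order regularity, it states that (a) is equivalent to (b) with the right-hand side of (11) replaced by

$$\sup\{\langle y,z\rangle:z\in T^2(C,c,g'(a)v)\}.$$

Second-order regularity holds by Proposition 12. For $y\in M(a)$ and $v$ critical, $y$ is polar to $Q$ and $\langle y,g'(a)v\rangle=0$. So $y$ is polar to $T(Q,g'(a)v)$, and the supremum equals $\langle y,w(g'(a)v)\rangle$. For $K_d$, hypothesis (H) holds by Theorem 9 and Lemma 11, and Proposition 10 computes the supremum in the same way. □

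**Question.** For a fixed finite $k$, and in particular for $k=2$, is $C^k$ reducibility of semialgebraic convex sets decidable? The exact criterion (b$_k$) of Theorem 3 is nonlinear, and the method of section 3 does not apply to it.

**Conclusion.** Smooth cone reducibility amounts to the solvability of a linear system. This makes it decidable for semialgebraic sets and transferable between a spectral set and its eigenvalues. It also shows that derivative cones are reducible, so that the results proved under $C^2$ reducibility of the constraint set, such as those of [5, 12], apply to them.
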